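# Centre–surround ground states of Linsker's Hebbian rule: a criterion at large bias, and the exact boundary for long-range gaussian correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

MacKay and Miller explained the centre–surround cells of Linsker's network through the eigenvectors of the unsaturated learning rule. They estimated the DC bias $g^{\rm E}$ above which such cells have least energy. We treat the saturated problem exactly, in the continuum limit, comparing the centre–surround cell with all weight configurations.

For any continuously differentiable, strictly decreasing covariance and any decreasing synaptic density of finite radius, one explicit number measures the taper of the density. If it is positive, the centre–surround cell is the only fixed point when the bias is close to saturation. If it is negative, no circularly symmetric cell is a local energy minimum there. Log-concave densities of infinite radius behave as in the positive case when the covariance is integrable along a line. A flat 'pill-box' density has no non-constant circularly symmetric local minimum at any bias.

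For Linsker's gaussian system we find an explicit critical bias $g_*$. We prove that $g^{\rm E}=g_*$ when the correlations have sufficiently long range. At every range, $g^{\rm E}$ lies between $g_*$ and a constant smaller than 1. For the range Linsker used most, $g_*\approx0.259$ and $g^{\rm E}\le 3/4$; the earlier estimate was $0.16$. Whether $g^{\rm E}=g_*$ at that range remains open.

## 1 Introduction

Linsker [9] found that a Hebbian rule with hard limits on the synapses can turn unstructured input into centre–surround receptive fields. MacKay and Miller [10] traced this to a 'head start' that the DC bias gives to a circularly symmetric eigenvector. They predicted a centre–surround regime between a bi-lobed regime and an all-excitatory one.

Their analysis is linear, whereas the final cells are saturated. This leaves two questions open.

1. *Which systems have a regime in which the centre–surround cell has least energy?* Linsker suspected that his peaked synaptic density was needed. MacKay and Miller found similar eigenvectors for a flat density, and conjectured that it too would produce centre–surround cells. Yet in their solvable one-dimensional model these cells never minimise the energy.
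2. *Where does the regime begin?* The estimate in [10] compares two trial configurations under an approximate treatment of the hard limits.

Both questions concern the global minimum of a non-convex problem.

### 1.1 The saturated problem

In the continuum limit, Linsker's rule for the weight $w(x)$ at position $x\in\mathbb R^2$ is
$$\dot w(x)=k_1+\int\big(C(x-y)+k_2\big)\,w(y)\,d\mu(y),\qquad -1\le w\le1, \tag{1}$$
where $d\mu=A(|y|)\,d^2y$. We make two assumptions throughout.

**Assumption 1.** *The covariance $C(x)=c(|x|)\ge0$ is continuously differentiable with bounded gradient, and $c'(t)<0$ for $t>0$.*

**Assumption 2.** *The synaptic density, or arbor, $A(r)\ge0$ is bounded, non-increasing and right-continuous, and $\mu$ has total mass 1.*

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$, and put $Qw(x)=\int C(x-y)w(y)\,d\mu(y)$. The *DC bias* of $w$ is $g=\int w\,d\mu$. At fixed $g$, the energy of (1) is, up to a constant,
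$$E(w)=-\tfrac12\langle w,Qw\rangle .$$

We use three terms.

- A *ground state* minimises $E$ among all $w$ with $|w|\le1$ and bias $g$.
- A *local minimum* does so within an $L^1(\mu)$ neighbourhood.
- A *fixed point* is a $w$ whose potential $u=Qw$ satisfies, for some $\lambda$ and $\mu$-almost everywhere,
$$w=1\ \text{ where } u>\lambda,\qquad w=-1\ \text{ where } u<\lambda. \tag{2}$$

Ground states exist because $Q$ is compact. A local minimum maximises $\langle u,\cdot\rangle$ over the convex constraint set, so it is a fixed point. In particular, a unique fixed point is the unique ground state.

Fixing $g$ corresponds to the limit $k_2\to-\infty$ of [10], but the results also bear on finite $k_2$. Every stationary state of (1) satisfies (2) with $\lambda=-k_1-k_2g$. Every local minimum of the full energy is a local minimum at its own bias.

Let $|g|<1$ and $m=(1-g)/2$, and define $R$ by $\mu(|x|>R)=m$. The *centre–surround cell* of bias $g$ is
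$$w_R(x)=\operatorname{sign}(R-|x|).$$
We define $g^{\rm E}$ as the least number in $[0,1]$ such that $w_R$ is a ground state for every $g\in(g^{\rm E},1)$. Results for negative bias follow from $w\to-w$.

### 1.2 Earlier work

The eigenfunctions of the gaussian system were studied further by Wimbauer, Gerstner and van Hemmen [13] and by Davey, Grayden and Burkitt [4]. The closest nonlinear work is that of Feng, Pan and Roychowdhury [5, 6]. They gave an exact test for the stability of a prescribed saturated weight vector in a finite network, and demonstrated the importance of the synaptic density. Such a test does not identify the global minimum or exclude other fixed points.

There is a parallel in weighted isoperimetry, where translations test the stability of centred balls [11]. Stability implies global optimality in some such problems [3] and fails to do so in others [1].

### 1.3 Overview

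Section 2 introduces the taper of an arbor. Section 3 addresses the first question for general covariances, and section 4 the second for Linsker's gaussian system. The longer proofs are in the appendices.

## 2 Analysis in terms of the taper

Let $\nu=-dA$, so that $A(r)=\nu((r,\infty))$. Define
$$c_l(r,t)=\int_0^{2\pi}c(|r-te^{i\phi}|)\cos l\phi\,d\phi .$$
We need three potentials:
$$q=Q1,\qquad u_R=Qw_R,\qquad \Lambda(R)=u_R(R).$$
The first two are radial and are written as functions of $r=|x|$. The *taper* at radius $R$ is
$$\Delta(R)=\int_{t\le R}t\,c_1(R,t)\,d\nu(t)-\int_{t>R}t\,c_1(R,t)\,d\nu(t). \tag{3}$$
It compares the fall of the density inside the centre with its fall in the surround.

**Lemma 1.** *For $r,t>0$ and $l\ge1$ we have $c_1>0$ and $|c_l|\le c_1$. Moreover*
$$q'(r)=-\int t\,c_1(r,t)\,d\nu(t)<0, \tag{4}$$
$$-u_R'(R)=\Delta(R)+2RA(R)\,c_1(R,R). \tag{5}$$
*The function $\Lambda$ is locally Lipschitz, and almost everywhere*
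$$\Lambda'(R)=-\Delta(R)+2RA(R)\,(c_0-c_1)(R,R). \tag{6}$$

*Proof.* Integration by parts gives
$$c_l=2\int_0^\pi\big(-\partial_\phi\, c(|r-te^{i\phi}|)\big)\frac{\sin l\phi}{l}\,d\phi .$$
The first claims follow from $|\sin l\phi|\le l\sin\phi$.

Let $B_t$ be the centred disc of radius $t$. By the divergence theorem, $C*1_{B_t}$ has radial derivative $-t\,c_1(r,t)$. Substituting $A=\int1_{B_t}\,d\nu$ and $Aw_R=\int(2\cdot1_{B_{\min(t,R)}}-1_{B_t})\,d\nu$ gives (4) and (5). Finally $\partial_Ru_R(r)=2RA(R)c_0(r,R)$ almost everywhere, which gives (6). ∎

**Lemma 2.** *If $\Delta(R)<0$, then $w_R$ is not a local minimum.*

*Proof.* On the ray of angle $\theta$, move the change of sign to $R+h(\theta)$, where $\int_R^{R+h}Ar\,dr=\varepsilon\cos\theta$. This preserves the bias, and $|h|\le(1+o(1))\,\varepsilon|\cos\theta|/(RA(R))$.

If $\delta$ is the change in $w$, the change in energy is
$$\langle\Lambda(R)-u_R,\delta\rangle-\tfrac12\langle\delta,Q\delta\rangle\le\pi\varepsilon^2\left(\frac{\max(-u_R'(R),0)}{RA(R)}-2c_1(R,R)\right)+o(\varepsilon^2).$$
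By (5) this is negative for small $\varepsilon$. ∎

The next lemma traps an arbitrary fixed point between two centre–surround cells.

**Lemma 3.** *Let $w$ be a fixed point with $|g|<1$. Put*
$$r_-=\min\{|x|:u(x)\le\lambda\},\qquad r_+=\sup\{|x|:u(x)\ge\lambda\}.$$

1. *We have $w_{r_-}\le w\le w_{r_+}$ and $r_-\le R\le r_+$.*
2. *We have $\Lambda(r_-)\le\lambda$. If $r_+<\infty$, then also $\lambda\le\Lambda(r_+)$.*
3. *We have $q(r_-)\le q(R)+2c(0)m$.*

*Proof.* Part 1 follows from (2) and the value of the bias. Since $C\ge0$, it gives $u_{r_-}\le u\le u_{r_+}$. Evaluating at points that attain $r_-$ and $r_+$ gives part 2.

For part 3, note that $q-2c(0)m\le u\le q$. Since $q$ decreases and $r_+\ge R$, we get $\lambda\le q(R)$. At a point attaining $r_-$ we get $q(r_-)-2c(0)m\le\lambda$. ∎

We also use an identity. If $w$ is a fixed point and $\delta=w-w_R$, then $\int\delta\,d\mu=0$, so
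$$\langle\delta,Q\delta\rangle=\int|u-\lambda|\,|\delta|\,d\mu+\langle\Lambda(R)-u_R,\delta\rangle . \tag{7}$$

## 3 General theorems: when is there a centre–surround regime?

Suppose that the support of the arbor has finite radius $R_e$, and let $A_e=A(R_e-)$ be the density at its edge. The *edge taper* is
$$\Delta_e=\lim_{R\uparrow R_e}\Delta(R)=\int_{t<R_e}t\,c_1(R_e,t)\,d\nu(t)-R_eA_e\,c_1(R_e,R_e).$$

**Theorem 1.** *Under assumptions 1 and 2, the following hold for all $g$ sufficiently close to 1.*

1. *If the arbor has finite radius and $\Delta_e>0$, then $w_R$ is the only fixed point, and hence the only ground state.*
2. *If the arbor has finite radius and $\Delta_e<0$, then no local minimum is circularly symmetric.*
3. *If $A$ is everywhere positive and log-concave, and $\int_0^\infty c(t)\,dt<\infty$, then $w_R$ is the only fixed point.*

**Theorem 2.** *Let the arbor be a pill-box, constant on a disc and zero outside. Under assumption 1, no local minimum with $|g|<1$ is circularly symmetric.*

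These are proved in appendices A and B.

### 3.1 Implications

For arbors of finite radius, apart from the borderline case $\Delta_e=0$,
$$g^{\rm E}<1\iff\Delta_e>0 .$$
An arbor that falls continuously to zero at its edge has $\Delta_e>0$. It therefore has a centre–surround regime for every admissible covariance.

The criterion is especially simple for long-range covariances. Replace $c(t)$ by $c(t/L)$, where $C$ is twice continuously differentiable and $c''(0)<0$. As $L\to\infty$ we have $L^2c_1(r,t)\to\pi|c''(0)|rt$. Since $\int t^2d\nu=1/\pi$,
$$L^2\Delta_e\to|c''(0)|\,R_e\,(1-2\pi R_e^2A_e).$$
So at long range the regime exists if the edge density is less than half the mean density, and is absent if it is more.

Theorem 2 supports Linsker's view of the synaptic density. With a flat arbor, a head start may still produce a transient centre–surround cell. In the continuum limit, arbitrarily small perturbations lower that cell's energy.

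## 4 The boundary in Linsker's system

### 4.1 Analytic calculations

Choose units so that $\mu$ is the standard gaussian measure, and let $C(x)=e^{-\kappa|x|^2/2}$. In the notation of [10], $\kappa=A/C$, so long-range correlations have small $\kappa$. Linsker used $\kappa=3/2$ and $5/2$. Put
$$\rho=\frac{\kappa}{1+\kappa},\qquad s=\frac{R^2}{2},\qquad\text{so that}\quad m=e^{-s}.$$

Completing the square gives, with $Z$ a standard gaussian vector,
$$Qw(x)=q(|x|)\;\mathbb E\,w\big(\rho x+\sqrt{1-\rho}\,Z\big),\qquad q(r)=(1-\rho)e^{-\rho r^2/2}. \tag{8}$$

Let $N_1,N_2$ be independent Poisson variables with means $\beta_1s$ and $\beta_2s$, where $\beta_1=1+\kappa$ and $\beta_2=\kappa^2/(1+\kappa)$. Write
$$P_j(s)=\Pr(N_1-N_2\ge j),\qquad H=2P_1-1.$$

**Lemma 4.** *We have*
$$\Lambda(R)=q(R)H(s),\qquad\Delta(R)=\rho R\,q(R)\,(2P_2(s)-1).$$
*Both $P_1$ and $P_2$ increase strictly from 0 to 1. There is a radius $r_*$ such that $\Lambda$ increases strictly on $[0,r_*]$, and is positive and strictly decreasing on $[r_*,\infty)$.*

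*Proof.* Here $c_l(r,t)=2\pi e^{-\kappa(r^2+t^2)/2}I_l(\kappa rt)$, with $I_l$ the modified Bessel function. So $\Lambda$ and $\Delta$ are the cases $l=0$ and $l=1$ of
$$e^{-\kappa s}\int_0^\infty\operatorname{sign}(R-t)\,t^{l+1}I_l(\kappa Rt)\,e^{-\beta_1t^2/2}\,dt .$$
Expanding $I_l$ in its power series turns this into
$$(\rho R)^l\,q(R)\sum_{n\ge0}\Pr(N_2=n)\,\big(2\Pr(\Gamma_{n+l+1}\le\beta_1s)-1\big),$$
where $\Gamma_k$ is a gamma variable of shape $k$. The formulae follow from $\Pr(\Gamma_k\le\beta_1s)=\Pr(N_1\ge k)$.

Next, $\Pr(N_1-N_2=n)=e^{-(\beta_1+\beta_2)s}\rho^{-n}I_n(2\kappa s)$. Hence for $j=1,2$,
$$P_j'(s)=\beta_1e^{-(\beta_1+\beta_2)s}\,(I_{j-1}-\rho I_j)(2\kappa s)>0 .$$
Also $P_j\to1$, because $\beta_1>\beta_2$. In particular
$$H'(s)=\frac{2\beta_1}{\pi}e^{-(1-\rho)s}\int_0^\pi e^{-2\kappa s(1-\cos\phi)}(1-\rho\cos\phi)\,d\phi \tag{9}$$
is positive and decreases to zero. Finally $d\Lambda/ds=q\,(H'-\rho H)$, and the bracket decreases strictly from a positive value to $-\rho$. ∎

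**Definition.** *Let $s_\kappa$ be the unique solution of $\Pr(N_1-N_2\ge2)=\frac12$. The critical bias is*
$$g_*(\kappa)=1-2e^{-s_\kappa}.$$

At $\kappa=0$ the equation reads $(1+s)e^{-s}=\frac12$. Solving numerically gives:

| $C/A=1/\kappa$ | $\infty$ | $2/3$ | $2/5$ |
|---|---|---|---|
| $g_*$ | 0.627 | 0.259 | 0.195 |

### 4.2 The exact boundary, and bounds at every range

**Theorem 3.** *There is $\kappa_0>0$ such that $g^{\rm E}=g_*(\kappa)$ for all $0<\kappa<\kappa_0$. More precisely, for such $\kappa$:*

1. *If $g_*\le g<1$, then $w_R$ is the only fixed point.*
2. *If $0\le g<g_*$, then no ground state is circularly symmetric.*
3. *If $\frac1{10}\le g<g_*$, there is exactly one fixed point without circular symmetry, up to rotation. It is the ground state, and its positive region is convex. Its dipole moment $|\int xw\,d\mu|$ lies between two positive constant multiples of $\sqrt{g_*-g}$.*

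**Theorem 4.** *In the gaussian system:*

1. *For every $\kappa>0$ and $g<g_*(\kappa)$, the cell $w_R$ is not a local minimum. Hence $g^{\rm E}\ge g_*$.*
2. *There is $g_1<1$, independent of $\kappa$, such that $w_R$ is the only ground state whenever $g_1<g<1$.*
3. *For $\kappa=3/2$ and $\frac34\le g<1$, the cell $w_R$ is the only fixed point.*

Theorem 3 is proved in appendix C. Part 1 of theorem 4 follows from lemmas 2 and 4, and the rest is proved in appendix D.

The energy is linear in $C$. So part 2 of theorem 4 holds, with the same $g_1$, for every positive mixture of gaussian covariances.

### 4.3 Comparison with the earlier estimate and the simulations

For $C/A=2/3$, the energy criterion of [10] gave the rough estimate $g^{\rm E}\approx0.16$. Theorem 4 shows that the centre–surround cell is not even a local minimum below $g_*\approx0.259$.

As summarised in [10, figure 9], Linsker saw asymmetric centre–surround cells for $g\lesssim0.2$ and robust centre–surround cells for $g=0.3$–$0.6$. The value $g_*$ falls between these ranges, with no fitted parameter. At long range, part 3 of theorem 3 shows how asymmetric cells arise: the centre moves continuously away from the middle of the arbor.

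## 5 Discussion

The eigenvectors of a flat arbor resemble those of a gaussian arbor [10], but their saturated energy landscapes differ. At large bias, the taper decides whether the centre–surround cell is the ground state. Wherever we have shown that it is the only fixed point, any development that comes to rest with that bias ends there, whatever its initial weights.

By (8), the gaussian energy is a noise stability of the kind studied by Borell [2]. If the bias were measured in the gaussian that is stationary for the noise, his theorem would make half-planes optimal at every bias. Linsker's rule measures it in a wider gaussian, and this is what allows discs to be optimal.

Our results have the following limits.

- We have not computed $\kappa_0$, and we have not proved $g^{\rm E}=g_*$ at Linsker's values of $\kappa$. We conjecture that equality holds for every $\kappa$.
- Theorem 1 does not treat $\Delta_e=0$.
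- All statements concern the continuum limit. A finite network can have stable states that a collective movement of synapses would improve.

## A Proof of theorem 1

### A.1 Arbors of finite radius

Each $o(1)$ below tends to zero as $g\to1$, uniformly over fixed points. Write $\bar c_1=c_1(R_e,R_e)$. By (4),
$$p:=-q'(R_e)=\Delta_e+2R_eA_e\bar c_1>0 .$$

Let $w$ be a fixed point. By lemma 3, $r_-=R_e-o(1)$. So $\delta=w-w_R$ is supported in the thin annulus $r_-\le|x|\le R_e$.

The gradients of $u$ and $u_R$ differ from that of $q$ by at most $2m\sup|\nabla C|$. Both potentials therefore have radial derivative $-p+o(1)$ in the annulus. It follows that on the ray of angle $\theta$ there is $r_\theta\in[r_-,R_e]$ such that, within the annulus,
$$w=\operatorname{sign}(r_\theta-r),\qquad|u-\lambda|\ge(p-o(1))\,|r-r_\theta| .$$

If $w$ is circularly symmetric, then $r_\theta$ is constant and $w=w_R$. Since $\Delta(R)\to\Delta_e$, lemma 2 proves part 2.

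For part 1, put $D(\theta)=2\int_R^{r_\theta}Ar\,dr$. Then
$$\int D\,d\theta=0,\qquad|D|\le(2R_eA_e+o(1))\,|r_\theta-R| .$$
On each ray, $\delta$ is supported between $R$ and $r_\theta$. There it has the sign of $\Lambda(R)-u_R$, and
$$|u-\lambda|+|\Lambda(R)-u_R|\ge(p-o(1))\,|r_\theta-R|.$$
So (7) gives
$$(2R_eA_e+o(1))\,\langle\delta,Q\delta\rangle\ge(p-o(1))\int D^2d\theta .$$

To bound $\langle\delta,Q\delta\rangle$ from above, project both arguments of $C$ radially onto the circle $|x|=R_e$. The error is at most $o(1)(\int|D|\,d\theta)^2$. The resulting form has eigenvalues $c_l(R_e,R_e)$, and $D$ has no $l=0$ component. By lemma 1,
$$\langle\delta,Q\delta\rangle\le(\bar c_1+o(1))\int D^2d\theta .$$

Together these give $(\Delta_e-o(1))\int D^2d\theta\le0$. If $\Delta_e>0$, then $D=0$ and $w=w_R$. ∎

### A.2 Log-concave arbors

We first show that $\Lambda$ is eventually strictly decreasing. For $|\phi|\le\pi$ we have $|R-te^{i\phi}|\ge(R+t)|\phi|/\pi$. Hence
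$$j_R(h):=(R+h)\,c_1(R,R+h)\le2\pi\int_0^\infty c .$$
Substitute $y=R\phi$ and use dominated convergence. As $R\to\infty$ we obtain
$$j_R(h)\to j(h):=\int_{-\infty}^\infty c\big(\sqrt{h^2+y^2}\big)\,dy>0$$
locally uniformly in $h$, and also $R\,(c_0-c_1)(R,R)\to0$. By (6), it suffices to show that $\liminf\Delta(R)/A(R)>0$.

Write $A=e^{-V}$, where $V'$ increases to a limit $\beta\in(0,\infty]$. Then
$$\frac{\Delta(R)}{A(R)}=\int_{-R}^\infty\operatorname{sign}(-h)\,j_R(h)\,n_R(h)\,dh,\qquad n_R(h)=V'(R+h)\,e^{V(R)-V(R+h)},$$
and $\int_0^\infty n_R=1$.

If $\beta=\infty$, the part with $h>0$ is bounded, while $\int_{-1}^0n_R\to\infty$. The ratio then tends to infinity.

If $\beta<\infty$, then $n_R\to\beta e^{-\beta h}$ pointwise, and in $L^1(0,\infty)$ by Scheffé's lemma. Fatou's lemma on $h<0$ gives
$$\liminf\frac{\Delta(R)}{A(R)}\ge\int_0^\infty j(h)\,\beta\,(e^{\beta h}-e^{-\beta h})\,dh>0 .$$

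So $\Lambda$ decreases strictly on some interval $[r_*,\infty)$. It is positive there, because $|\Lambda|\le q\to0$.

Now let $g$ be close to 1. By part 3 of lemma 3, every fixed point has $r_-\ge r_*$. Then $\lambda\ge\Lambda(r_-)>0$, so $r_+$ is finite and
$$\Lambda(r_-)\le\lambda\le\Lambda(r_+).$$
Strict decrease forces $r_-=r_+=R$, and so $w=w_R$. ∎

## B Proof of theorem 2

Suppose that $w$ is a circularly symmetric local minimum. Its potential $u$ is then radial.

**Step 1: $w$ is saturated.** Otherwise $|w|$ is bounded away from 1 on a circularly symmetric set $S$ of positive measure. For small $\varepsilon$ the perturbation $\delta=\varepsilon\cos\theta\,1_S$ is admissible. It has $\langle u,\delta\rangle=0$, and $\langle\delta,Q\delta\rangle>0$ because $c_1>0$. So it lowers the energy.

**Step 2: $w$ is constant near the edge.** If $u'(R_e)\ne0$, this follows from (2). Suppose that $u'(R_e)=0$ and that both signs occupy positive measure arbitrarily close to the edge.

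Slide a thin annulus from a density point of one sign to a density point of the other. This produces annuli on which $w$ has mean zero, arbitrarily close to the edge and of arbitrarily small width $h$. On such an annulus, replace $w$ by $\operatorname{sign}\cos\theta$, and call the change $\delta$.

The bias is preserved. Since $u'(R_e)=0$, we have $\langle u,\delta\rangle=o(h^2)$. Projecting onto the edge as in A.1, $\langle\delta,Q\delta\rangle/(hR_eA_e)^2$ tends to
$$\iint c\big(R_e|e^{i\theta}-e^{i\theta'}|\big)\operatorname{sign}\cos\theta\,\operatorname{sign}\cos\theta'\,d\theta\,d\theta' .$$
This is positive, because reflecting one of two points of a half-circle into the other half increases their distance. So $\delta$ lowers the energy, a contradiction.

**Step 3: translation lowers the energy.** By symmetry, assume that $w=-1$ near the edge. Then $f=(1+w)/2$ is non-zero and supported strictly inside the arbor, and
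$$E(w)=-2\langle f,Qf\rangle+2\langle f,q\rangle+\text{const}.$$
Small translations of $f$ preserve both the bias and $\langle f,Qf\rangle$.

For $x$ inside the arbor, with $n$ the outward normal,
$$\nabla^2q(x)=A_e\oint_{|y|=R_e}c'(|y-x|)\,\frac{(y-x)\cdot n(y)}{|y-x|}\,d\ell(y)<0 .$$
Thus $a\mapsto\langle f(\cdot-a),q\rangle$ is strictly superharmonic near $a=0$. As in Earnshaw's theorem, it has no local minimum. This is a contradiction. ∎

## C Proof of theorem 3

We treat large, small and intermediate bias in turn.

### C.1 Large bias

**Lemma 5.** *There is $\eta\in(0,\frac14)$ such that $w_R$ is the only fixed point whenever $\kappa\le1$ and $1-\eta<g<1$.*

*Proof.* For $\kappa\le1$, the variable $N_1-N_2$ has mean at least $s$ and variance at most $\frac52s$. So $H\ge\frac12$ for large $s$, uniformly in $\kappa$. Then $\Lambda:=\Lambda(R)\ge\sqrt m/4$.

Let $v=e^{-|x|^2/2}$, which is uniformly distributed under $\mu$. By (8), $u_R/q$ is radially decreasing. Hence $u_R\ge\Lambda$ in the centre, while in the surround
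$$u_R\le\Lambda\,(v/m)^\rho\le\Lambda-\rho\Lambda\,(1-v/m).$$

Let $w$ be a fixed point and $\delta=w-w_R$. Identity (7) gives
$$\langle\delta,Q\delta\rangle\ge\rho\Lambda W,\qquad W=\int_{|x|>R}(1-v/m)\,\delta\,d\mu .$$

Put $2M=\int_{|x|>R}\delta\,d\mu$, so that $\int|\delta|\,d\mu=4M$. In the surround $0\le\delta\le2$, and therefore $W\ge M^2/m$. Let $S=R^2+2$. We split $\int|x||\delta|\,d\mu$ into two parts.

- Where $v\ge m/2$ we have $|x|^2\le S$. This part is at most $4\sqrt{mSW}$.
- Where $v<m/2$ we have $\int\delta\,d\mu\le2W$ and $\int|x|^2\delta\,d\mu\le2mS$. By Cauchy–Schwarz this part is at most $2\sqrt{mSW}$.

Let $\omega$ be a centred gaussian vector of covariance $\kappa I$. By Minkowski's inequality,
$$\langle\delta,Q\delta\rangle=\mathbb E\Big|\int(e^{i\omega\cdot x}-1)\,\delta\,d\mu\Big|^2\le\kappa\Big(\int|x||\delta|\,d\mu\Big)^2\le36\kappa mSW .$$
Since $\rho\ge\kappa/2$, the two bounds force $W=0$ once $288\sqrt m\,S<1$. Then $\delta=0$. ∎

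### C.2 Small bias

Let $b=\int xw\,d\mu$. Expanding $C$ gives, uniformly in $w$,
$$-2E(w)=g^2+\kappa\Big(|b|^2-g\int|x|^2w\,d\mu\Big)+O(\kappa^2).$$
Let $0\le g\le\frac1{10}$. A circularly symmetric $w$ has $b=0$, so its bracket is at most $0.2$. A half-plane of the same bias has $|b|^2>0.6$, so its bracket exceeds $0.4$. For small $\kappa$, no ground state in this range is circularly symmetric.

### C.3 Intermediate bias: reduction to one equation

Let $\frac1{10}\le g\le1-\eta$. We show that every fixed point is described by one scalar equation. Define the entire function $G$ by
$$\frac{C(y)-C(x-y)}{\kappa}=\frac{|x|^2}2-x\cdot y+\kappa\,G(\kappa,x,y).$$
For a fixed point $w$, put
$$a=\frac1g\int y\,w\,d\mu,\qquad e(x)=\frac\kappa g\int G(\kappa,x,y)\,w(y)\,d\mu(y). \tag{10}$$
Then $|a|\le13$, and $e=O(\kappa)$ in $C^5$ on any fixed disc. Moreover
$$U(x):=\frac{|x|^2}2-a\cdot x+e(x)=\frac{u(0)-u(x)}{\kappa g}.$$
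So $w=1$ where $U<\ell$ and $w=-1$ where $U>\ell$, with $\ell=(u(0)-\lambda)/(\kappa g)$.

**The positive region stays in a fixed disc.** The sets $\{U\le\ell\}$ and $\{U\ge\ell\}$ each have measure at least $\eta/2$, so both meet a disc depending only on $\eta$. Therefore $\ell$ is bounded, and $\lambda=g+O(\kappa)\ge\frac1{20}$ for small $\kappa$.

Fix a closed centred disc $B$ of radius greater than 40, large enough that $U>\ell$ on $\partial B$ for small $\kappa$. Differentiating under the integral gives
$$\partial_ru\le-\kappa\,(|x|\,u-2).$$
This is negative at any point outside $B$ where $u=\lambda$. Since $u<\lambda$ on $\partial B$, it follows that $u<\lambda$ everywhere outside $B$.

**Eliminating $e$.** We also take $B$ large enough that its interior contains every disc with centre $|a|\le13$ and measure at most $1-\eta/2$.

Now regard $a$, $g$ and a small $e\in C^5(B)$ as independent variables. The function $U=|x|^2/2-a\cdot x+e$ is strictly convex on $B$. Let $\Omega$ be its sublevel set of measure $(1+g)/2$, and put $w[a,g,e]=2\cdot1_\Omega-1$.

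The boundary of $\Omega$ is a radial graph about $a$. The evaluation map $(e,x)\mapsto e(x)$ is $C^5$, so by the implicit function theorem this graph is $C^5$ in $(a,g,e)$. Integrals over $\Omega$ of smooth functions are therefore $C^5$ in these variables. The integral of $G$ over the whole plane is smooth in $\kappa$ near 0, by the formula for $q$ in (8).

Insert $w[a,g,e]$ into the second equation of (10). For small $\kappa$ its right side is a contraction on a small ball of $C^5(B)$, uniformly over the compact range of $(a,g)$. So it has a unique small solution $e(a,g,\kappa)$, which is $C^5$ and vanishes at $\kappa=0$. By uniqueness, this solution is equivariant under rotations and reflections. Every fixed point arises in this way.

Rotate so that $a=(\alpha,0)$. By reflection symmetry, the first equation of (10) reduces to the vanishing of
$$\int y_1w\,d\mu-g\alpha=:\alpha\,\Psi(\alpha,g,\kappa).$$
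The left side is odd in $\alpha$, so $\Psi$ is even in $\alpha$ and $C^4$.

At $\alpha=0$ the set $\Omega$ is convex and rotation invariant, so $w=w_R$. Every other fixed point lacks circular symmetry, and is determined up to rotation by a zero of $\Psi$ with $\alpha>0$.

### C.4 Solving the reduced equation

**Lemma 6.** *For small $\kappa$, the function $\alpha^{-1}\partial_\alpha\Psi$ lies between two negative constants on the whole range $0<\alpha\le13$, $\frac1{10}\le g\le1-\eta$.*

*Proof.* At $\kappa=0$, the set $\Omega$ is a disc with centre $a$ and some radius $\tau$. Put $z=\alpha\tau$. The divergence theorem gives
$$\Psi+g=\frac{2\tau}{\alpha}\,e^{-(\tau^2+\alpha^2)/2}\,I_1(z).$$
Holding $\mu(\Omega)$ fixed gives $d\tau/d\alpha=I_1(z)/I_0(z)$. Using $(I_1/z)'=I_2/z$ and $(zI_1)'=zI_0$,
$$\frac{d}{d\alpha}\log(\Psi+g)=\Big(-\alpha+\tau\frac{I_2}{I_1}\Big)+\Big(-\tau+\alpha\frac{I_0}{I_1}\Big)\frac{I_1}{I_0}=\tau\Big(\frac{I_2}{I_1}-\frac{I_1}{I_0}\Big).$$
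This is negative by the Turán-type inequality $I_1(z)^2>I_0(z)I_2(z)$, valid for $z>0$ [12]. After division by $\alpha$ it tends to $-\tau^2/4$ as $\alpha\to0$.

The function $\alpha^{-1}\partial_\alpha\Psi=\int_0^1\partial_\alpha^2\Psi(t\alpha,g,\kappa)\,dt$ is jointly continuous, including at $\alpha=0$. Compactness extends its negativity to small $\kappa$. ∎

The next lemma locates the threshold exactly at non-zero $\kappa$.

**Lemma 7.** *For small $\kappa>0$, the number $\Psi(0,g,\kappa)$ has the sign of $g_*(\kappa)-g$.*

*Proof.* Along the family of C.3, let $u=Qw[a,g,e]$. The equation for $e$ gives
$$gU=\frac{u(0)-u}{\kappa}+\alpha\Psi\,x_1 .$$
So $u-\kappa\alpha\Psi x_1$ is constant on $\partial\Omega$.

Write $\partial\Omega$ as $r=R+\alpha\,\xi(\theta)+o(\alpha)$, and let $\xi_1$ be the coefficient of $\cos\theta$ in $\xi$. Differentiate the boundary condition at $\alpha=0$ and take the coefficient of $\cos\theta$:
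$$\big(u_R'(R)+2RA(R)c_1(R,R)\big)\,\xi_1=\kappa R\,\Psi(0,g,\kappa).$$
By (5), the left side equals $-\Delta(R)\,\xi_1$. At $\kappa=0$ we have $\xi_1=1$, so $\xi_1>0$ for small $\kappa$. Lemma 4 completes the proof. ∎

For small $\kappa$, the value $g_*$ is close to $0.627$ and so lies inside the intermediate range.

If $g\ge g_*$, lemmas 6 and 7 show that $\Psi<0$ for all $\alpha>0$. So $w_R$ is the only fixed point. With lemma 5, this proves part 1.

If $\frac1{10}\le g<g_*$, then $w_R$ is not a ground state, by lemmas 2 and 4. A ground state exists, so $\Psi$ has a positive zero $\alpha$. By lemma 6 this zero is unique, and $\alpha^2$ is comparable to $\Psi(0,g,\kappa)$.

Finally, $\Psi(0,g,0)=2m(1+s)-1$ has $g$-derivative $-s<0$. So for small $\kappa$, $\Psi(0,g,\kappa)$ is comparable to $g_*-g$. The dipole moment is $g\alpha$, which proves part 3. Together with C.2, this also proves part 2. ∎

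## D Proof of theorem 4, parts 2 and 3

### D.1 A bound independent of the range

Lemma 5 covers $\kappa\le1$. Let $\kappa\ge1$ and $g\ge\frac12$, and put $\varepsilon=\sqrt{1-\rho}$, so that $\rho\ge\frac12$. We use a cut-off radial calibration, as Kolesnikov and Zhdanov [8] did for weighted perimeters. All constants below are independent of $\kappa$.

The potential of a ground state is real-analytic. It tends to zero at infinity and has non-zero integral, so it is not constant. By (2), $f=(1-w)/2$ is therefore the indicator of a set of measure $m$.

Let $(X,Y)$ have the symmetric law proportional to $C(x-y)\,d\mu(x)\,d\mu(y)$. By (8), $Y=\rho X+\varepsilon Z$, and both variables have the gaussian law $d\sigma=(1+\rho)e^{-\rho|x|^2/2}d\mu$. Minimising $E$ means minimising
$$T(f)=\tfrac12\,\mathbb E\,|f(X)-f(Y)| .$$

**First lower bound.** Regard $H$ as a function of $x$, with $s=|x|^2/2$. Then $H(x)=\mathbb E[\operatorname{sign}(|x|-|Y|)\mid X=x]$. So for bounded $h$,
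$$T(h)\ge\tfrac12\,\mathbb E\big[(h(X)-h(Y))\operatorname{sign}(|X|-|Y|)\big]=\int hH\,d\sigma , \tag{11}$$
with equality for $h=1_{|x|>R}$.

**Second lower bound.** There is $\gamma\in(0,\frac12)$ such that, for bounded $h\ge0$ with $\sigma(h>0)\le\frac12$,
$$T(h)\ge\gamma\varepsilon\int h\,d\sigma . \tag{12}$$
By decomposition into level sets, it suffices to treat $h=1_S$. We use the rotation argument of Kindler and O'Donnell [7].

Let $\vartheta=\arccos\rho\in[\varepsilon,\pi/3]$ and $n=\lceil\pi/(2\vartheta)\rceil\le\pi/\varepsilon$. With $X'$ an independent copy of $X$, put $X_j=X\cos j\vartheta+X'\sin j\vartheta$. Consecutive terms have the law of $(X,Y)$. The correlation of $X_0$ and $X_n$ has modulus at most $\sqrt3/2$. The triangle inequality and the Hermite expansion give
$$n\,T(1_S)\ge\Pr(X_0\in S,\,X_n\notin S)\ge\big(1-\tfrac{\sqrt3}2\big)\,\sigma(S)\,(1-\sigma(S)).$$
This proves (12).

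**Estimates on $H$.** Take $x=(r,0)$ with $r\ge1$, so that $Y_1=\rho r+\varepsilon Z_1$. The event $|Y|<r$ implies $Z_1<\varepsilon r$. Hence $H\le\varepsilon r$.

The event $|Y|\ge r$ implies $|Y_1|\ge r-\varepsilon^2Z_2^2/r$. So it implies at least one of
$$Z_1\ge\varepsilon r-\varepsilon Z_2^2/r,\qquad\varepsilon|Z_1|+\varepsilon^2Z_2^2/r\ge r .$$
With $\Phi$ the normal distribution function, these have probabilities at most $1-\Phi(\varepsilon)+\varepsilon/r$ and $2\varepsilon/r$. Therefore $H\ge\varepsilon\,(2\Phi(1)-1-6/r)$.

In (9), use $\beta_1=\varepsilon^{-2}$, $2\kappa s\ge s/\varepsilon^2$ and $1-\rho\cos\phi\le\varepsilon^2+(1-\cos\phi)$. This gives $H'(s)\le\text{const}\cdot\varepsilon\,(s^{-1/2}+s^{-3/2})$.

So there is a constant $a_1$ such that, for $|x|\ge a_1$, we have $H\ge\varepsilon/2$ and $He^{-\rho|x|^2/2}$ is strictly decreasing in $|x|$.

**Combining the bounds.** Let $\zeta(|x|)$ rise linearly from 0 at $a_1$ to 1 at $a_2=a_1+6/\gamma$, and be constant elsewhere. Apply the product rule for differences, evaluating $f$ at the point nearer the origin:
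$$T(f)\ge T(\zeta f)+T((1-\zeta)f)-2\,\mathbb E\big[f(X)\,(\zeta(|Y|)-\zeta(|X|))_+\big].$$
Since $|Y|-|X|\le\varepsilon|Z|$, the subtracted term is at most $\frac12\gamma\varepsilon\int_{|x|<a_2}f\,d\sigma$.

Apply (11) to $\zeta f$. Apply (12) to $(1-\zeta)f$, which is allowed because $\int f\,d\sigma\le2m\le\frac12$. The result is
$$T(f)\ge(1+\rho)\int fK\,d\mu,\qquad K=e^{-\rho|x|^2/2}\times\begin{cases}\gamma\varepsilon/2,&|x|<a_2,\\ H,&|x|\ge a_2.\end{cases}$$
Equality holds for $f=1_{|x|>R}$ when $R\ge a_2$.

Now $K(R)\le\varepsilon Re^{-R^2/4}$, while $K\ge\frac12\gamma\varepsilon e^{-a_2^2/2}$ on $|x|<a_2$. So once $R$ exceeds a constant, $K>K(R)$ throughout the centre and $K<K(R)$ throughout the surround. Among sets of measure $m$, the surround is then the unique minimiser of $\int fK\,d\mu$. Hence $w=w_R$. ∎

### D.2 Linsker's value $\kappa=3/2$

Here we write $q$ and $\Lambda$ as functions of $s$. By lemma 4,
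$$q[s]=\tfrac25e^{-3s/5},\qquad\Lambda[s]=q[s]\Big(1-2e^{-17s/5}\sum_{n\ge0}\big(\tfrac35\big)^nI_n(3s)\Big).$$
Summing the series gives, to within $10^{-4}$,
$$\Lambda[\tfrac23]=0.0716,\qquad\Lambda[\tfrac56]=0.0890,\qquad\Lambda[2]=0.0855 .$$
In particular, the maximum of $\Lambda$ occurs before $s=2$.

Suppose that $m\le\frac18$ and that $w\ne w_R$ is a fixed point. Put $s_\pm=r_\pm^2/2$. The last paragraph of A.2 shows that $r_-<r_*$. Since $s_+\ge\log8>2$, lemma 3 gives $\lambda\le\Lambda[2]$; this is trivial if $\lambda\le0$. Then $\Lambda[s_-]\le\lambda<\Lambda[\frac56]$, so $s_-<\frac56$ and $r_-<1.3$.

Let $x$ attain $r_-$. The average of $C(x-y)$ over a circle $|y|=t\ge2$ is
$$e^{-\frac34(t-r_-)^2}\cdot e^{-z}I_0(z),\qquad z=\tfrac32r_-t .$$
If $r_-\le0.6$, the first factor is below $0.24$. Otherwise the two factors are below $0.70$ and $0.33$. In both cases the average is below $\frac14$.

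The function $f=(1-w)/2$ has mass $m$. It equals 1 on $|y|>r_+$, a set of measure $m_+=e^{-s_+}$. Hence $Qf(x)\le m-\frac34m_+$.

If $\lambda>0$, then $\lambda\le q[s_+]$, so $m_+\ge(5\lambda/2)^{5/3}$. Since $\lambda\ge u(x)=q[s_-]-2Qf(x)$, we obtain
$$2m\ge q[s_-]+\psi(\lambda),\qquad\psi(\lambda)=\tfrac32\big(\tfrac52\max(\lambda,0)\big)^{5/3}-\lambda .$$
The convex function $\psi$ has its minimum, $-0.01024$, at $\lambda=0.0256$. There are two cases.

- If $s_-\le\frac23$, then $2m\ge0.268-0.011>\frac14$.
- If $\frac23<s_-<\frac56$, then $\lambda\ge\Lambda[\frac23]>0.071$, so $\psi(\lambda)>0.012$. Thus $2m\ge0.242+0.012>\frac14$.

Both contradict $m\le\frac18$. ∎
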